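\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\title{Sharp convergence exponents for Tikhonov regularization of elliptic problems with active state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov regularization of $Su=y_d$ under the constraints $0\le u\le b$ and $Su\le\psi$, where $b$ is constant, $\psi$ is smooth and the exact solution is admissible. Under a source condition of order $\nu=1/2$ such constraints are known to preserve the classical rate. We show that this fails for every $\nu>1/2$. For the Poisson equation on a smooth domain in dimension two or three, the worst-case exponent of the noise level is $(10\nu-1)/(18\nu-1)$. Every smaller exponent is achieved without assumptions on the active sets, and in general no choice of the Tikhonov parameter achieves a larger one. If $\Delta^2\psi\ge0$, the classical rate survives for $\nu<5/8$ and the worst-case exponent stops at $5/9$. For inactive control bounds we also find the exponent for periodic elliptic operators which smooth by at least two derivatives, and we show that for smooth kernels one contact point can rule out every order above $1/2$ in the Tikhonov parameter.
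\end{abstract}

\section{Introduction}
Let $D$ be a smooth bounded domain or a flat torus of dimension $N\in\{2,3\}$, and let $D'$ be a Lipschitz subdomain or $D$ itself. For a compact linear operator $S$ on $L^2(D)$, a constant $b>0$ and $\psi\in C^\infty(\overline{D'})$ we are concerned with
\begin{equation}\tag{$P$}
\min\norm{Su-y_d}^2\quad\text{s.t.}\quad 0\le u\le b\text{ on }D,\quad Su\le\psi\text{ on }D'.
\end{equation}
We regard the constraints as correct prior knowledge: throughout, $y_d=S\bar u$ with an admissible $\bar u$. Given data with $\norm{y^\delta-y_d}\le\delta$, one solves
\begin{equation}\tag{$P_\alpha^\lambda$}
\min\norm{Su-y^\delta}^2+\alpha\norm u^2\quad\text{s.t.}\quad 0\le u\le b\text{ on }D,\quad \lambda u+Su\le\psi\text{ on }D',
\end{equation}
with a Tikhonov parameter $\alpha>0$ and a Lavrentiev parameter $\lambda$.

In the absence of constraints, the source condition
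\begin{equation}\label{sc}
\bar u\in\ran (S^*S)^\nu
\end{equation}
gives the error $O(\alpha^\nu)$ for exact data and $O(\delta^{2\nu/(2\nu+1)})$ for noisy data, as long as $\nu\le1$; see \cite{EHN}. Lorenz and R\"osch \cite{LR} asked whether the constraints in $(P)$ can spoil the optimal rate. They showed that $O(\sqrt\delta)$ persists under a projected source condition, which includes the case $\nu=1/2$. They also gave conditions under which constraints that are inactive at $\bar u$ remain inactive. This leaves the case that $\nu>1/2$ and that the state touches its bound.

We settle this case, up to an arbitrarily small loss in the exponent, in two settings.
\begin{itemize}
\item[(E)] $D$ is a smooth bounded domain and $y=Su$ solves $-\Delta y=u$ in $D$, $y=0$ on $\partial D$. We put $a=2$. All constraints may be active on arbitrary sets.
\item[(T)] $D$ is a torus and $S$ is an elliptic pseudodifferential operator of order $-a\le-2$ which maps $L^2(D)$ bijectively onto $H^a(D)$. Here we assume $0<\bar u<b$ on $D$. The state constraint may be active on an arbitrary set.
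\end{itemize}
For $\lambda=0$ and every $\nu>1/2$, the worst-case order in $\alpha$ turns out to be
\begin{equation}\label{mustar}
\mu^*=\frac12+\frac{2\nu-1}{4\,\bigl(a(2\nu+1)-2\bigr)},
\end{equation}
and the worst-case order in $\delta$ is $2\mu^*/(2\mu^*+1)$. Every smaller order holds for all smooth $\psi$ and all admissible $\bar u$ with \eqref{sc} (Theorem~\ref{upper}). For suitable $\psi$ and $\bar u$, no choice of $\alpha$ gives a larger one (Theorem~\ref{sharp}). Since $\mu^*<\min\{\nu,1\}$, the index $\nu=1/2$ of \cite{LR} is the last one for which a state constraint is always harmless.

In case (E), bounds with $\Delta^2\psi\ge0$, such as constants, behave better (Theorems~\ref{upperconst} and~\ref{sharpconst}). The exponents of $\delta$ in case (E) compare as follows.
\[
\begin{array}{l|ccc}
 &\nu>1/2&\nu=1&\nu\to\infty\\ \hline
\text{no constraints}&\min\{2\nu/(2\nu+1),\,2/3\}&2/3&2/3\\
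\Delta^2\psi\ge0&\min\{2\nu/(2\nu+1),\,5/9\}&5/9&5/9\\
\text{smooth }\psi&(10\nu-1)/(18\nu-1)&9/17&5/9
\end{array}
\]
In the last line the exponent keeps increasing beyond the classical saturation index $\nu=1$.

The loss has a simple cause. If $\bar u=S^*w$, the unconstrained regularized state is close to $y_d-\alpha w$. It is inadmissible where $y_d=\psi$ and $w<0$, and near a thin contact set it has to be corrected in a layer of width $\ell=\alpha^{1/(2a)}$. The main task is to determine how many such layers a nonnegative function $\psi-y_d$ of given smoothness can force.

Let us comment on earlier work. Rates for convex constraints go back to Neubauer \cite{N}; see also \cite[Section 5.4]{EHN} and \cite{CK,FH}. The rates above $\sqrt\delta$ in \cite{N} require a smooth boundary of the admissible set. The higher order theory of \cite{G,SH} rests on variational source conditions which depend on the constraints, and does not say what \eqref{sc} implies for $(P)$. For control constraints, rates under conditions on the active set are given in \cite{WW,vD}. For state constraints, the Lavrentiev error at fixed $\alpha$ is estimated in \cite{CR}, and \cite{KP} couples $\alpha\to0$ with an augmented Lagrangian method. In finite-dimensional statistics it is known that a correct constraint can increase the risk \cite{AG}. To our knowledge, the exponents above for state constraints are new.

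The proofs borrow three ideas. These are the use of averaged oscillations in one-sided approximation \cite{SP}, the study of level sets of smooth functions through polynomial approximation \cite{Y}, and Glaeser's gradient bound for nonnegative functions \cite{Gl}. Our main tool, Lemma~\ref{osc}, is related to regularity results for roots of smooth functions \cite{GG}.

Section~2 collects preliminaries. The upper bounds are proved in Section~3 and the lower bounds in Section~4. Section~5 adds the Lavrentiev parameter, with either sign. Section~6 treats integral operators with smooth kernel.

\section{Preliminary results}
We write $\Uad^\lambda$ for the admissible set of $(P_\alpha^\lambda)$ and $u_\alpha^{\lambda,\delta}$ for its solution, and we abbreviate $\Uad=\Uad^0$, $u_\alpha=u_\alpha^{0,0}$. Adding the two variational inequalities shows that $h=u_\alpha^{\lambda,\delta}-u_\alpha^{\lambda,0}$ satisfies $\norm{Sh}^2+\alpha\norm h^2\le\delta\norm{Sh}$. Hence
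\begin{equation}\label{noise}
\norm{u_\alpha^{\lambda,\delta}-u_\alpha^{\lambda,0}}\le\frac{\delta}{2\sqrt\alpha}.
\end{equation}
Let $\bar u=S^*w$. We introduce
\[
\sigma=\psi-S\bar u,\qquad w_\alpha=\frac{S(\bar u-u_\alpha)}\alpha,\qquad
\hat w=\begin{cases}\max\{w,-\sigma/\alpha\}&\text{on }D',\\ w&\text{elsewhere.}\end{cases}
\]
Note that $\sigma\ge0$ on $D'$ and that $\hat w$ depends on $\alpha$. The next lemma refines the completion of squares in \cite[Theorem 3.1]{LR}.

\begin{lemma}\label{energy}
The function $u_\alpha^{\lambda,0}$ minimizes
\[
F_\alpha(u)=\norm{\alpha^{-1}S(\bar u-u)-w}^2+\alpha^{-1}\norm{u-\bar u}^2-\norm{\hat w-w}^2
\]
over $\Uad^\lambda$. For every $u\in\Uad$,
\[
\norm{\alpha^{-1}S(\bar u-u)-\hat w}^2+\alpha^{-1}\norm{u-\bar u}^2\le F_\alpha(u).
\]
\end{lemma}
\begin{proof}
The Tikhonov functional and $\alpha^2F_\alpha$ differ by a constant. Moreover, $\hat w$ is the projection of $w$ onto the convex set $\{f: f\ge-\sigma/\alpha\text{ on }D'\}$, which contains $f=\alpha^{-1}S(\bar u-u)$. Therefore $\norm{f-w}^2\ge\norm{f-\hat w}^2+\norm{\hat w-w}^2$.
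\end{proof}

Until the end of Section~5 we assume (E) or (T), and \eqref{sc} with $\nu>1/2$. Put
\[
t=a(2\nu+1)>2a\ge4 .
\]
By elliptic regularity, $\bar u=S^*w$ with $w\in H^{t-2a}(D)$, $\bar u\in H^{t-a}(D)$ and $S\bar u\in H^t(D)$. In case (E) we regard $D$ as a subset of a large torus. We extend $\sigma$ and $\bar u$ to the torus with the same regularity, and $w$ by zero.

Let $|\varphi|_s=\sum_k(1+|k|)^s|\varphi_k|$, where $\varphi_k$ are the Fourier coefficients of $\varphi$. Since $a>N/2$, we have $c\norm\varphi_{H^s}\le|\varphi|_s\le C\norm\varphi_{H^{s+a}}$. The operator $S:L^2(D)\to H^a(D)$ is bounded, and $S^{-1}$ is a differential or pseudodifferential operator of order $a$. Thus, for $\varphi\in C_c^\infty(D)$,
\begin{equation}\label{map}
\norm{S^{-1}\varphi}\le C\norm\varphi_{H^a},\quad
\norm{S^{-1}\varphi}_\infty\le C|\varphi|_a,\quad
\norm{(SS^*)^{-1}\varphi}_\infty\le C|\varphi|_{2a}.
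\end{equation}
If $\varphi\in H^t$ has compact support in $D$, then $S^{-1}\varphi\in\ran(S^*S)^\nu$.

Let $r_0$ be one eighth of the period. For $r=2^{-j}r_0$ let $\cD_r$ be the grid of closed dyadic cubes of side $r$. For a cube $Q$ we write $3Q$, $5Q$ for its concentric dilates and $\langle f\rangle_Q$ for the mean of $f$ over $Q$. Define
\[
w_Q=\begin{cases}0&\text{if $5Q$ meets }\partial D\cup\partial D',\\ \langle w\rangle_Q&\text{otherwise,}\end{cases}
\qquad
v_Q=\begin{cases}\max\{-w_Q,0\}&\text{if }5Q\subset D',\\0&\text{otherwise.}\end{cases}
\]
If $0<\theta<1/2$ and $\theta\le t-2a$, then the extended function $w$ lies in $H^\theta$. The fractional Poincar\'e inequality and, near the two boundaries, the fractional Hardy inequality \cite[Section 1.4.4]{Gr} give
\begin{equation}\label{wQ}
\sum_{Q\in\cD_r}\norm{w-w_Q}_{L^2(3Q)}^2\le Cr^{2\theta}.
\end{equation}
By the Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding, there are polynomials $P_Q^\pm$ of degree at most $t$ and numbers $E_Q$ such that
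\begin{equation}\label{EQ}
\sigma-E_Q\le P_Q^-\le\sigma\le P_Q^+\le\sigma+E_Q\ \text{ on }5Q,\qquad
\sum_{Q\in\cD_r}|Q|E_Q^2\le Cr^{2t}.
\end{equation}

Below, $\tau\le1/2$ is a power of $2$. The \emph{children} of $Q\in\cD_r$ are the cubes $Q'\in\cD_{\tau r}$ contained in $Q$. We use Wongkew's theorem \cite{W}: inside a ball of radius $R$, the $\rho$-neighborhood of the zero set of a nonzero polynomial of degree at most $n$ has volume at most $C(N,n)\rho R^{N-1}$ for $\rho\le R$. It has the following immediate consequence.

\begin{lemma}\label{level}
Let $P$ be a nonconstant polynomial of degree at most $n$ and $s\in\RR$. The children $Q'$ of $Q$ for which $3Q'$ meets $\{P=s\}$ have total volume at most $C(N,n)\,\tau|Q|$.
\end{lemma}

\section{Error estimates under active state constraints}
We first show that the derivatives of a function carry little mass on the cubes where the function nearly vanishes.

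\begin{lemma}\label{contact}
Let $k\ge2$ be an integer, $0<\theta<1/2$, $M>0$, and let $f\in H^{k+\theta}$ on the torus. Put $d_Q=|\langle D^kf\rangle_Q|$ and
\[
\mathcal C_r=\Bigl\{Q\in\cD_r:\ \inf_{3Q}|f|\le Mr^kd_Q\Bigr\}.
\]
Then $s(r):=\sum_{Q\in\mathcal C_r}|Q|d_Q^2\le Cr^{2\theta}$.
\end{lemma}
\begin{proof}
Let $o_Q=|Q|^{-1/2}\norm{D^kf-\langle D^kf\rangle_Q}_{L^2(3Q)}$, so that $\sum_{\cD_r}|Q|o_Q^2\le Cr^{2\theta}$. We fix $\tau$, take $\varepsilon>0$ small depending on $\tau$, and estimate the contribution of the children of $Q\in\cD_r$ to $s(\tau r)$.

If $o_Q\ge\varepsilon d_Q$, it is at most $\norm{D^kf}_{L^2(Q)}^2\le(1+\varepsilon^{-2})|Q|o_Q^2$.

Let $o_Q<\varepsilon d_Q$. For small $\varepsilon$, all children satisfy $d_{Q'}\le2d_Q$. Since $k>N/2$, there is also a polynomial $P$ with $D^kP=\langle D^kf\rangle_Q$ and
\[
|f-P|\le Cr^ko_Q\le(\tau r)^kd_Q\quad\text{on }3Q.
\]
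If a child $Q'$ belongs to $\mathcal C_{\tau r}$, then $Q\in\mathcal C_r$ and $3Q'$ meets $Z=\{|P|\le h\}$, where $h=(2M+1)(\tau r)^kd_Q$. There is a unit vector $\xi$ with $|\partial_\xi^kP|\ge cd_Q$. Every line parallel to $\xi$ meets $Z$ in a set of length at most $C\tau r$, so $|Z\cap Q|\le C\tau|Q|$. If $3Q'$ meets $Z$ without being contained in it, then it meets $\{P=\pm h\}$, and Lemma~\ref{level} applies. The contribution is therefore at most $C\tau|Q|d_Q^2$.

Altogether $s(\tau r)\le C\tau s(r)+C_\tau r^{2\theta}$, with $C$ independent of $\tau$. We choose $\tau$ with $C\tau\le\tau^{2\theta}/2$ and iterate.
\end{proof}

The second lemma measures the oscillation of $\hat w$. It is the origin of the exponent \eqref{mustar}, and it uses $\sigma\ge0$ in an essential way. We write $\osc=\sup-\inf$ and $\sigma_+=\max\{\sigma,0\}$.

\begin{lemma}\label{osc}
Let $0<\kappa<1/(t-2)$ and let $\theta$ be as in \eqref{wQ}. There is $A$ such that, for all $r$ and all $\beta>0$,
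\begin{equation}\label{omega}
\omega(r,\beta):=\sum_{Q\in\cD_r}|Q|\Bigl(\osc_{3Q}\min\{\sigma_+/\beta,v_Q\}\Bigr)^2
\le A\Bigl(\bigl(r^t/\beta\bigr)^\kappa+r^{2\theta}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
In this proof $K$ runs through $2,4,8,\dots,\tau^{-2}$, and the constants $C,C_1,C_2$ do not depend on $\tau$.

\emph{Step 1: Polynomials.} Let $p$ be a polynomial of degree at most $t$ with $p\ge0$ on $5Q$. We claim that
\begin{equation}\label{poly}
\sum_{Q'}|Q'|\Bigl(\osc_{3Q'}\min\{p,1\}\Bigr)^2\le
C\tau^2|Q|\sum_K\sqrt K\Bigl(\osc_{3Q}\min\{p/K,1\}\Bigr)^2,
\end{equation}
where $Q'$ runs through the children of $Q$. We may assume that $Q$ has side $1$, that $\inf_{3Q}p<1$ and that $q:=\osc_{3Q}p>0$.

By equivalence of norms, $|\nabla p|+|D^2p|\le Cq$ on $5Q$. Let $q\ge1$, $x\in3Q$ and $p(x)\le1$. A Taylor step of length $q^{-1/2}$ in the direction $-\nabla p(x)$ stays in $5Q$ and gives $0\le1-q^{-1/2}|\nabla p(x)|+C$. So, for every $q$, the function $\min\{p,1\}$ has Lipschitz constant at most $C\min\{q,\sqrt q\}$ on $3Q$. Hence
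\[
\osc_{3Q'}\min\{p,1\}\le C\min\{1,\tau q,\tau\sqrt q\}.
\]
This oscillation is also the measure of the set of levels $s<1$ which $p$ attains on $3Q'$. For all children, these levels lie in one interval of length at most $\min\{q,1\}$. Integrating Lemma~\ref{level} over $s$ gives
\[
\sum_{Q'}|Q'|\osc_{3Q'}\min\{p,1\}\le C\tau\min\{q,1\}.
\]
Thus the left side of \eqref{poly} is at most $C\tau^2q^2$ for $q\le2$, at most $C\tau^2\sqrt q$ for $2\le q\le\tau^{-2}$, and at most $C\tau$ for $q\ge\tau^{-2}$. On the right side,
\[
\osc_{3Q}\min\{p/K,1\}\ge\min\{q/K,1/2\}.
\]
In the three cases we keep the term with $K=2$, with $K\le q<2K$, and with $K=\tau^{-2}$, respectively. This proves \eqref{poly}.

\emph{Step 2: A recursion.} By \eqref{wQ}, the step function with values $v_Q$, $Q\in\cD_r$, has $L^2$-distance at most $Cr^\theta$ from $1_{D'}\max\{-w,0\}$. In $\omega(\tau r,\beta)^{1/2}$ we may therefore replace each $v_{Q'}$ by the value $v_Q$ of the parent, with an error of at most $Cr^\theta$. Parents with $v_Q=0$ then contribute nothing. For the others, $5Q\subset D'$, and \eqref{poly} applies to $p=P_Q^+/(\beta v_Q)$. We multiply it by $v_Q^2$. Exchanging $P_Q^+$ and $\sigma$ changes each of the resulting oscillations by at most $2E_Q/\beta$. With \eqref{EQ} we obtain
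\begin{equation}\label{rec}
\omega(\tau r,\beta)\le C_1\tau^2\sum_K\sqrt K\,\omega(r,K\beta)+C_1\bigl(r^t/\beta\bigr)^2+C_1r^{2\theta}.
\end{equation}

\emph{Step 3: Induction.} We always have $\omega\le\norm w^2$. So, if $A$ is large depending on $\tau$, then \eqref{omega} holds for $r>\tau r_0$, and it holds for the pair $(\tau r,\beta)$ whenever $\beta\le r^t$. Now suppose \eqref{omega} holds at scale $r$ for all $\beta$, and let $\beta>r^t$. As $\kappa<1/2$, \eqref{rec} yields
\[
\omega(\tau r,\beta)\le(C_2A\tau^{1+2\kappa}+C_1)\bigl(r^t/\beta\bigr)^\kappa+(C_2A\tau+C_1)r^{2\theta}.
\]
Since $1+2\kappa>t\kappa$ and $1>2\theta$, we can fix $\tau$ with $C_2\tau^{1+2\kappa}\le\tau^{t\kappa}/2$ and $C_2\tau\le\tau^{2\theta}/2$. For large $A$ this gives \eqref{omega} at scale $\tau r$.
\end{proof}

\begin{theorem}\label{upper}
Assume \textup{(E)} or \textup{(T)}, and let $\bar u\in\Uad$ satisfy \eqref{sc} with $\nu>1/2$. For every $\mu\in(1/2,\mu^*)$ there is $C$ such that, for small $\alpha$,
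\begin{equation}\label{main}
F_\alpha(u_\alpha)\le C\alpha^{2\mu-1}\qquad\text{and}\qquad\norm{u_\alpha-\bar u}\le C\alpha^\mu .
\end{equation}
The choice $\alpha=\delta^{2/(2\mu+1)}$ gives $\norm{u_\alpha^{0,\delta}-\bar u}=O(\delta^{2\mu/(2\mu+1)})$.
\end{theorem}
\begin{proof}
Put $\theta=a(2\mu-1)$. The condition $\mu<\mu^*$ means
\[
\kappa:=\frac{2\theta}{t-2a}<\frac1{t-2}.
\]
In particular $2\theta<\min\{1,t-2a\}$. Let $\ell$ be the dyadic scale with $\alpha\le\ell^{2a}<2^{2a}\alpha$. All cubes in this proof belong to $\cD_\ell$. By Lemma~\ref{energy} and \eqref{noise}, it suffices to find $z\in\Uad$ with $F_\alpha(z)\le C\ell^{2\theta}$.

\emph{Step 1: Cubes near the control bounds.} In case (E) we reset $w_Q$ and $v_Q$ to zero whenever
\begin{equation}\label{reset}
\inf_{3Q}\min\{\bar u,b-\bar u\}\le C_0\ell^2|w_Q|,
\end{equation}
with the constant $C_0$ from Step~3. Since $w=-\Delta\bar u$, Lemma~\ref{contact} with $k=2$, applied to $\bar u$ and $b-\bar u$, shows that \eqref{wQ} remains valid for $r=\ell$. The reset does not increase $\omega(\ell,\alpha)$. In case (T) nothing is changed.

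\emph{Step 2: The comparison function.} Let $\pi_x(s)=\max\{s,-\sigma(x)/\alpha\}$ for $x\in D'$ and $\pi_x(s)=s$ otherwise. On $3Q$ put $\hat w_Q(x)=\pi_x(w_Q)$, and let $O_Q=\osc_{3Q}\hat w_Q$. If $v_Q=0$, then $\hat w_Q=w_Q$. If $v_Q>0$, then $\hat w_Q=-\min\{\sigma/\alpha,v_Q\}$. By Lemma~\ref{osc}, \eqref{wQ} and \eqref{EQ}, the numbers
\[
\eta_Q^2=\norm{w-w_Q}_{L^2(3Q)}^2+|Q|O_Q^2+|Q|(E_Q/\alpha)^2
\]
satisfy $\sum_Q\eta_Q^2\le C\ell^{2\theta}$. Define polynomials
\[
\varphi_Q=\begin{cases}-P_Q^-/\alpha&\text{if $v_Q>0$ and }\max\{E_Q,\sup_{3Q}\sigma\}\le\alpha v_Q,\\
\sup_{3Q}\hat w_Q&\text{otherwise.}\end{cases}
\]
On $3Q$ we have $|\varphi_Q|\le|w_Q|$, and $h_Q=\varphi_Q-\hat w_Q$ satisfies
\begin{equation}\label{hQ}
0\le h_Q\le O_Q+E_Q/\alpha,\qquad h_Q(\hat w_Q-w_Q)\le O_Q^2+v_QE_Q/\alpha .
\end{equation}
To check the last inequality, note that $0\le\hat w_Q-w_Q\le v_Q$. In the first case of the definition, $h_Q\le E_Q/\alpha$. In the second case, $h_Q\le O_Q\le v_Q$. If $v_Q>0$ there, then either $v_Q<E_Q/\alpha$, or $\hat w_Q=w_Q$ somewhere on $3Q$ and hence $\hat w_Q-w_Q\le O_Q$.

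Let $(\chi_Q)$ be a smooth nonnegative partition of unity with $\chi_Q$ supported in $3Q$ and $|D^k\chi_Q|\le C_k\ell^{-k}$. We set
\[
\varphi=\sum_Q\chi_Q\varphi_Q\in C_c^\infty(D),\qquad z=\bar u-\alpha S^{-1}\varphi .
\]
Since $|\hat w-\hat w_Q|\le|w-w_Q|$, we have $\norm{\varphi_Q-\hat w}_{L^2(3Q)}\le C\eta_Q$ and $\norm{\hat w-c_Q}_{L^2(Q)}\le C\eta_Q$ for some constant $c_Q$. On $Q$ we write $\varphi-c_Q=\sum_R\chi_R(\varphi_R-c_Q)$, where $R$ runs through the cubes touching $Q$. Inverse estimates for polynomials give $\norm{D^k\varphi}_{L^2(Q)}\le C_k\ell^{-k}\sum_R\eta_R$ for $k\ge1$. Also $\norm\varphi\le C$. Summation and interpolation yield
\begin{equation}\label{smooth}
\norm\varphi_{H^s}\le C_s\ell^{\theta-s}\qquad(s\ge1).
\end{equation}

\emph{Step 3: Admissibility.} On $3Q\cap D'$ we have $\varphi_Q\ge\hat w_Q\ge-\sigma/\alpha$. Hence $Sz\le\psi$ on $D'$. In case (T), \eqref{map} and \eqref{smooth} give $\norm{z-\bar u}_\infty\le C\alpha\norm\varphi_{H^{2a}}\le C\ell^\theta$, so $0\le z\le b$ for small $\alpha$. In case (E), the bound $|\varphi_Q|\le|w_Q|$ gives
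\[
|z(x)-\bar u(x)|=\alpha|\Delta\varphi(x)|\le C_0\ell^2\max\{|w_Q|:x\in3Q\},
\]
where $C_0$ depends only on $N$, $t$ and the partition of unity. No cube with $w_Q\ne0$ satisfies \eqref{reset}, so again $0\le z\le b$.

\emph{Step 4: The value of $F_\alpha$.} A projection $\pi$ onto an interval satisfies $|\pi(s')-s|^2-|\pi(s)-s|^2\le|s-s'|^2$. Hence, on $3Q$,
\begin{align*}
|\varphi_Q-w|^2-|\hat w-w|^2&\le h_Q^2+2h_Q(\hat w_Q-w)+|w-w_Q|^2\\
&\le2h_Q^2+2|w-w_Q|^2+2h_Q(\hat w_Q-w_Q).
\end{align*}
We multiply by $\chi_Q$, sum and integrate. By convexity, \eqref{hQ} and \eqref{EQ},
\[
\norm{\varphi-w}^2-\norm{\hat w-w}^2\le C\sum_Q\bigl(\eta_Q^2+|Q|v_QE_Q/\alpha\bigr)
\le C\ell^{2\theta}+C\ell^{t-2a}\le C\ell^{2\theta}.
\]
Finally, $\alpha^{-1}\norm{z-\bar u}^2\le C\alpha\norm\varphi_{H^a}^2\le C\ell^{2\theta}$. Thus $F_\alpha(z)\le C\ell^{2\theta}$.
\end{proof}

A sign condition on $\psi$ improves the estimate.

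\begin{theorem}\label{upperconst}
Assume \textup{(E)} and $\Delta^2\psi\ge0$ on $D'$, and let $\bar u\in\Uad$ satisfy \eqref{sc}. Then the conclusions of Theorem~\ref{upper} hold for every $\mu\in(1/2,5/8)$ with $\mu\le\nu$.
\end{theorem}
\begin{proof}
Now $\theta=4\mu-2$ satisfies $\theta<1/2$ and $\theta\le t-4$. From $w=\Delta^2\psi-\Delta^2\sigma$ on $D'$ we get $v_Q\le C|\langle D^4\sigma\rangle_Q|$. In addition to Step~1 above, we reset $w_Q$ to zero if $v_Q>0$ and $\inf_{3Q}\sigma\le\alpha v_Q$. By Lemma~\ref{contact} with $f=\sigma$ and $k=4$, estimate \eqref{wQ} remains valid.

After the reset, $w_Q\ge-\sigma/\alpha$ on $3Q\cap D'$ for every $Q$. Put $\varphi=\sum_Q\chi_Qw_Q$. Then \eqref{wQ} gives $\norm{\varphi-w}\le C\ell^\theta$ and \eqref{smooth}. Step~3 shows that $z=\bar u-\alpha S^{-1}\varphi$ is admissible, and
\[
F_\alpha(z)\le\norm{\varphi-w}^2+C\alpha\norm\varphi_{H^2}^2\le C\ell^{2\theta}.\qedhere
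\]
\end{proof}

\section{Sharpness of the estimates}
In this section $\lambda=0$. We consider
\[
\cE(\delta)=\sup_{\norm{y^\delta-y_d}\le\delta}\ \inf_{\alpha>0}\ \norm{u_\alpha^{0,\delta}-\bar u}.
\]
A lower bound for $\cE$ applies to every parameter choice rule, even to one which knows $\bar u$. We first give a criterion in terms of parallel contact planes.

\begin{proposition}\label{lower}
Let $0<\theta_0\le1/2$, $\mu_0=\frac12+\frac{\theta_0}{2a}$, and write $\ell=\alpha^{1/(2a)}$, $L=\ell^{1-2\theta_0}$. Assume the following, with constants $c,m>0$.
\begin{itemize}
\item[(i)] Estimate \eqref{main} holds for every $\mu\in(1/2,\mu_0)$.
\item[(ii)] On a closed ball $B\subset D'$, the function $w$ is continuous and negative, and $0<\bar u<b$.
\item[(iii)] For small $\alpha$, $\sigma$ vanishes on a set $\Gamma=X\times Y$, where $X\subset\RR$ is finite with gaps at least $L$ and $Y\subset\RR^{N-1}$ is a cube. Its area satisfies $|\Gamma|\ge|\log\ell|^{-m}/L$. The $cL$-neighborhood of $\Gamma$ lies in $B$, and there
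\[
\sigma(x)\ge|\log\ell|^{-m}\,\alpha\,\ell^{-2}\dist(x_1,X)^2 .
\]
\end{itemize}
Then $\norm{u_\alpha-\bar u}=\alpha^{\mu_0+o(1)}$ as $\alpha\to0$, and $\cE(\delta)=\delta^{2\mu_0/(2\mu_0+1)+o(1)}$ as $\delta\to0$.
\end{proposition}
\begin{proof}
The upper bounds follow from (i) and \eqref{noise}.

\emph{Exact data.} Fix $0<\varepsilon<2\theta_0$ and put $\rho=\ell^{1-\varepsilon}=o(L)$. Let $J$ be convolution at scale $\rho$ with a smooth kernel which is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,\lceil a\rceil$. The trace inequality on disjoint slabs of width $\rho$ reads
\[
\norm f_{L^2(\Gamma)}^2\le C\bigl(\rho^{-1}\norm f^2+\rho\norm{\nabla f}^2\bigr).
\]
After extending $f$ to the torus, it gives
\begin{equation}\label{trace}
\norm{Jf}_{L^2(\Gamma)}^2\le C\rho^{-1}\norm f^2,\qquad
\norm{f-Jf}_{L^2(\Gamma)}^2\le C\rho^{2a-1}\norm f_{H^a}^2 .
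\end{equation}
By (iii), near $\Gamma$ the bounded function $\hat w-w$ vanishes unless $\dist(x_1,X)\le C\ell|\log\ell|^{m/2}=o(\rho)$. So $J(\hat w-w)\to0$ uniformly on $\Gamma$. By (ii), there is $c_1>0$ with $J\hat w\le-c_1$ on $\Gamma$ for small $\alpha$.

By (i) and Lemma~\ref{energy}, $\norm{w_\alpha-\hat w}^2\le C\ell^{2\theta_0-\varepsilon/2}$. Therefore
\[
\norm{J(w_\alpha-\hat w)}_{L^2(\Gamma)}^2\le C\ell^{\varepsilon/2}/L=o(|\Gamma|).
\]
On the other hand, the state constraint forces $w_\alpha\ge0$ on $\Gamma$. With \eqref{trace} we conclude that
\[
\tfrac14c_1^2|\Gamma|\le\norm{w_\alpha-Jw_\alpha}_{L^2(\Gamma)}^2\le C\rho^{2a-1}\alpha^{-2}\norm{u_\alpha-\bar u}^2 .
\]
Hence $\norm{u_\alpha-\bar u}^2\ge\alpha\,\ell^{2\theta_0+2a\varepsilon}$ for small $\alpha$. As $\varepsilon$ is arbitrary, the first claim follows.

\emph{Noisy data, large $\alpha$.} Fix $\mu>\mu_0$ and choose $\alpha_1$ such that $\norm{u_\alpha-\bar u}\ge\alpha^\mu$ for $\alpha\le\alpha_1$. The norm $\norm{u_\alpha}$ is nonincreasing in $\alpha$, and $\norm{u_{\alpha_1}}<\norm{\bar u}$ because $u_{\alpha_1}\neq\bar u$. So $\norm{u_\alpha-\bar u}$ is bounded away from zero for $\alpha\ge\alpha_1$. Put $\alpha_0=\delta^{2/(2\mu+1)}$. For small $\delta$, \eqref{noise} gives
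\[
\norm{u_\alpha^{0,\delta}-\bar u}\ge\tfrac12\alpha_0^\mu\quad\text{for all $\alpha\ge\alpha_0$ and all data }y^\delta.
\]

\emph{Noisy data, small $\alpha$.} By (iii), $\sigma>0$ somewhere in $B$. Take $0\ne\eta\in C_c^\infty(B)$ with $\sigma>0$ on its support. With $\ell_0=\alpha_0^{1/(2a)}$ and a small fixed $c_2>0$ put
\[
g=\pm c_2\ell_0^a\,S^{-1}\bigl(\eta\cos(x_1/\ell_0)\bigr),
\]
where the sign is such that $\scp{\bar u}g\le0$. By \eqref{map}, $\norm g_\infty\le Cc_2$, so $\bar u+g\in\Uad$. Here we use that $g$ is supported in $B$ in case (E). Moreover, $\norm{Sg}\ge c_3\sqrt{\alpha_0}$. Since $S^*$ is bounded from $H^a(D)^*$ to $L^2(D)$, we also have $\norm{S^*Sg}\le C\alpha_0$.

Let $y^\delta=y_d+\delta Sg/\norm{Sg}$ and $e=u_\alpha^{0,\delta}-\bar u$. Testing the variational inequality with $\bar u+g$ gives
\[
\delta\norm{Sg}\le\scp e{S^*Sg}+\alpha\scp e{g-\bar u}+\delta\norm{Se}-\norm{Se}^2
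\le C\alpha_0\norm e+\tfrac14\delta^2
\]
for all $\alpha\le\alpha_0$. As $\delta=o(\sqrt{\alpha_0})$, we get $\norm e\ge c_4\delta/\sqrt{\alpha_0}=c_4\alpha_0^\mu$.

For these data the error is thus at least a constant times $\delta^{2\mu/(2\mu+1)}$, whatever $\alpha$ is. It remains to let $\mu\downarrow\mu_0$.
\end{proof}

In case (E) we denote by $e_1>0$ the first Dirichlet eigenfunction and by $\Lambda$ its eigenvalue.

\begin{theorem}\label{sharp}
Let $S$ be as in \textup{(E)} or \textup{(T)}, and let $D'$ and $b$ be given. There is a smooth $\psi$ with the following property. For every $\nu>1/2$ some $\bar u\in\Uad$ with $0<\bar u<b$ in $D$ satisfies \eqref{sc} and
\[
\norm{u_\alpha-\bar u}=\alpha^{\mu^*+o(1)},\qquad\cE(\delta)=\delta^{2\mu^*/(2\mu^*+1)+o(1)} .
\]
\end{theorem}
\begin{proof}
We first choose a smooth $u_0=S^*w_0$ which satisfies \eqref{sc} for all $\nu$, with $0<u_0<b$ in $D$ and $w_0<0$ on a closed ball $B\subset D'$. In case (E), take $0\ne f\in C_c^\infty(D')$ with $0\le f\le b/2$. Then $\Delta f>0$ somewhere, and we add a small multiple of $e_1$ to $f$. In case (T), take $u_0=b/2+S^*\zeta$, where $\zeta$ is a deep smooth negative spike in $D'$ with small $L^2$-norm. Put $\psi=Su_0$.

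Choose disjoint cubes $R_j\subset B$, $j\ge1$, with sides proportional to $j^{-2}$. Let $\eta_j\in C_c^\infty(R_j)$ be rescaled copies of one nonnegative function, with $\eta_j=1$ on $\frac12R_j$. Put
\[
\sigma=\varepsilon\sum_{j\ge1}\sigma_j,\qquad\sigma_j=j^{-2}2^{-jt}\eta_j\sin^2(2^jx_1),\qquad\bar u=u_0-S^{-1}\sigma .
\]
We have $|\sigma_j|_t\le Cj^{-2}$. So $\sigma\in H^t$, and $\bar u$ satisfies \eqref{sc} and $\psi-S\bar u=\sigma\ge0$. By \eqref{map}, $\bar u$ and $w=w_0-(SS^*)^{-1}\sigma$ are continuous and differ from $u_0$ and $w_0$ by $O(\varepsilon)$. In case (E) they differ only in $B$. For small $\varepsilon$ we thus have $0<\bar u<b$ in $D$, and condition (ii) of Proposition~\ref{lower} holds.

Let $2\theta_0=(t-2a)/(t-2)$. Then $\mu_0=\mu^*$, and (i) is Theorem~\ref{upper}. Moreover,
\[
L^{t-2}=\ell^{2a-2}=\alpha\ell^{-2}.
\]
Given $\alpha$, choose $j$ with $L\le2^{-j}<2L$, so that $j$ is comparable to $|\log\ell|$. Let $\Gamma$ be the zero set of $\sin(2^jx_1)$ in $\frac14R_j$. Then $|\Gamma|\ge cj^{-2N}/L$, and $\sigma\ge cj^{-2}L^{t-2}\dist(x_1,X)^2$ within distance $L$ of $\Gamma$. This is (iii).
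\end{proof}

\begin{theorem}\label{sharpconst}
Assume \textup{(E)} and $\psi=1$. If $b$ is large enough, there is $\bar u\in\Uad$ which satisfies \eqref{sc} for every $\nu$ and for which
\[
\norm{u_\alpha-\bar u}=\alpha^{5/8+o(1)},\qquad\cE(\delta)=\delta^{5/9+o(1)} .
\]
\end{theorem}
\begin{proof}
Let $0\in D'$ and let $G$ be the Green function of $D$ with pole $0$. Put $y_1=1-\varepsilon(x_1^2+x_1^4)$, with $\varepsilon>0$ so small that $y_1\ge1/2$ on $D$, and $y_2=G+e_1$. Let $\Phi$ be smooth and convex with $\Phi(s)=|s|/2$ for $|s|\ge1/4$. The function
\[
y_d=\tfrac12(y_1+y_2)-\Phi(y_1-y_2)\le\min\{y_1,y_2\}\le1
\]
equals $y_1$ near $0$ and $y_2$ near $\partial D$. It is therefore smooth and vanishes on $\partial D$. Away from $0$, the function $\bar u=-\Delta y_d$ is a convex combination of $-\Delta y_1>0$ and $\Lambda e_1>0$, plus a nonnegative term. So $\bar u>0$ in $D$, and we take $b>\max\bar u$. Since $\bar u-\Lambda e_1\in C_c^\infty(D)$, condition \eqref{sc} holds for every $\nu$.

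Near $0$ we have $w=\Delta^2y_d=-24\varepsilon$ and $\sigma=\varepsilon(x_1^2+x_1^4)$. Proposition~\ref{lower} applies with $\theta_0=1/2$, $L=1$, $X=\{0\}$ and a fixed small cube $Y$. Its assumption (i) is Theorem~\ref{upperconst}.
\end{proof}

If $\overline{D'}\subset D$, then $u=0$ is a Slater point in both examples for case (E). So the loss is not caused by a lack of Slater points.

\section{The effect of the Lavrentiev parameter}
For $\lambda\ge0$ we obtain the following bound for the total error. The convex combination with a Slater point is the standard device from \cite{CR,LR}.

\begin{theorem}\label{total}
Let $\bar u$ and $\mu$ be as in Theorem~\ref{upper} or Theorem~\ref{upperconst}. Suppose that $0\le\hat u\le b$ and $S\hat u\le\psi-\tau_0$ on $D'$ for some $\hat u$ and $\tau_0>0$. Then, for small $\alpha$ and $0\le\lambda\le\alpha$,
\[
\norm{u_\alpha^{\lambda,\delta}-\bar u}\le C\bigl(\alpha^\mu+\sqrt\lambda\bigr)+\frac\delta{2\sqrt\alpha}.
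\]
\end{theorem}
\begin{proof}
With $s=\lambda b/\tau_0\le1$, the function $z=(1-s)u_\alpha+s\hat u$ lies in $\Uad^\lambda$, and $\norm{z-u_\alpha}\le C\lambda$. From $F_\alpha(u_\alpha)\le F_\alpha(\bar u)$ we get $\norm{w_\alpha-w}\le\norm w$. Expanding the squares gives
\[
F_\alpha(u_\alpha^{\lambda,0})\le F_\alpha(z)\le F_\alpha(u_\alpha)+C\lambda/\alpha .
\]
Since $\Uad^\lambda\subset\Uad$, the claim follows from Lemma~\ref{energy}, \eqref{main} and \eqref{noise}.
\end{proof}

A negative $\lambda$ relaxes the constraint. A relaxation of size $\alpha$ can remove the loss completely.

\begin{proposition}\label{relax}
Let $\bar u\in\Uad$ satisfy \eqref{sc} with $\nu=1$. Assume \textup{(T)}, or assume \textup{(E)} together with $\overline{D'}\subset D$ and $c\dist(\cdot,\partial D)\le\bar u\le b-c$ for some $c>0$. Then there is $K>0$ such that $\alpha=\delta^{2/3}$ and $\lambda\le-K\alpha$ give $\norm{u_\alpha^{\lambda,\delta}-\bar u}=O(\delta^{2/3})$.
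\end{proposition}
\begin{proof}
The unconstrained minimizer $\tilde u_\alpha=(S^*S+\alpha)^{-1}S^*S\bar u$ satisfies $\norm{\tilde u_\alpha-\bar u}\le C\alpha$. It converges to $\bar u$ in $H^{2a}(D)$, hence in $C^1(\overline D)$, and in case (E) it vanishes on $\partial D$. For small $\alpha$ we therefore have $0\le\tilde u_\alpha\le b$ on $D$, and $\tilde u_\alpha\ge c'>0$ and $S\tilde u_\alpha\le\psi+C'\alpha$ on $D'$. With $K=C'/c'$ it follows that $\tilde u_\alpha\in\Uad^\lambda$, so $\tilde u_\alpha=u_\alpha^{\lambda,0}$. Now apply \eqref{noise}.
\end{proof}

The examples of Theorem~\ref{sharp} with $\nu\ge1$ and of Theorem~\ref{sharpconst} satisfy these assumptions, provided $\overline{D'}\subset D$ in case (E). For the Poisson examples with exponents $9/17$ and $5/9$, a negative Lavrentiev parameter thus raises the exponent to $2/3$.

\section{Integral operators with smooth kernel}
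The order \eqref{mustar} tends to $1/2$ as $a\to\infty$. We show that in the limiting case a single contact point suffices. Let $Su(x)=\int_Dk(x,x')u(x')\,dx'$ with $k\in C^\infty(\overline D\times\overline D)$, and assume that the range of $S$ is dense in $C(\overline D)$.

\begin{theorem}\label{kernel}
Let $\bar u=S^*w\in\Uad$ with $w\in C(\overline D)$ and $0<\bar u<b$ on $\overline D$. Suppose that $\Gamma=\{x\in\overline{D'}:\sigma(x)=0\}$ has measure zero, that $\sigma\ge c\dist(\cdot,\Gamma)^m$ on $D'$ for some $c,m>0$, and that $w(x_0)<0$ at some $x_0\in\Gamma$. Then there is no $\varepsilon>0$ with $\norm{u_\alpha-\bar u}=O(\alpha^{1/2+\varepsilon})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{energy}, $f_\alpha=(\bar u-u_\alpha)/\alpha$ attains
\[
V(\alpha)=\min\bigl\{\norm{Sf-w}^2+\alpha\norm f^2:\ \bar u-\alpha f\in\Uad\bigr\}\le\norm w^2 .
\]
So $w_\alpha=Sf_\alpha$ is bounded in $L^2(D)$, and $\norm{w_\alpha}_{H^n}\le C_n\alpha^{-1/2}$ for all $n$. By interpolation, $\norm{w_\alpha}_{C^1}\le\alpha^{-o(1)}$.

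Since $\Gamma$ is a compact null set, $w$ can be approximated in $L^2(D)$ by functions $Sf$ with $f$ bounded and $Sf>0$ on $\Gamma$. Each such $f$ is admissible for small $\alpha$. Hence $V(\alpha)\to0$.

Next we show that $u_\alpha\to\bar u$ uniformly. Choose a bounded $f_0$ with $Sf_0\ge1$. For a small fixed $s>0$, the function $\hat u=\bar u-sf_0$ is a Slater point. By the multiplier rule there is a measure $\gamma_\alpha\ge0$, supported where $Su_\alpha=\psi$, such that $u_\alpha$ is the pointwise projection of $S^*(w_\alpha-\gamma_\alpha)$ onto $[0,b]$. Testing with $\hat u$ gives
\[
s\,\gamma_\alpha(\overline{D'})\le\scp{u_\alpha-S^*w_\alpha}{\hat u-u_\alpha}\le C.
\]
So the $u_\alpha$ are uniformly Lipschitz. They converge to $\bar u$ in $L^2(D)$, hence uniformly.

We claim that $f=f_\alpha+\alpha^{1/(2m)}f_0$ is admissible for $V(2\alpha)$ if $\alpha$ is small. The control bounds hold by uniform convergence. The inequality $Sf\ge-\sigma/(2\alpha)$ is clear where $\sigma\ge2\alpha\norm{w_\alpha}_\infty$. All other points of $D'$ lie within distance $\alpha^{1/m-o(1)}$ of $\Gamma$, and $w_\alpha\ge0$ on $\Gamma$. At these points $w_\alpha\ge-\alpha^{1/m-o(1)}$, so $Sf\ge0$. This proves the claim.

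Now suppose $\norm{u_\alpha-\bar u}=O(\alpha^{1/2+\varepsilon})$, that is, $\alpha\norm{f_\alpha}^2=O(\alpha^{2\varepsilon})$. The claim gives $V(2\alpha)\le V(\alpha)+C\alpha^{\varepsilon'}$ for some $\varepsilon'>0$. Summing over dyadic parameters and using $V\to0$, we get
\[
\norm{w_\alpha-w}^2\le V(\alpha)\le C\alpha^{\varepsilon'}.
\]
Interpolation with the $H^n$-bounds gives $\norm{w_{2\alpha}-w_\alpha}_\infty\le C\alpha^{\varepsilon'/4}$. So $w_{2^{-j}}\to w$ uniformly, which contradicts $w_\alpha(x_0)\ge0>w(x_0)$.
\end{proof}

A Gaussian kernel on a bounded domain satisfies the density assumption, and the hypotheses are then compatible with \eqref{sc} for any given $\nu$. Indeed, take a continuous function which equals one except for a narrow negative spike at $x_0\in D'$. Approximate it uniformly by some $w$ in the range of a high power of $S=S^*$, put $\bar u=Sw$ and $\psi=S\bar u+|x-x_0|^2$, and take $b$ large.

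\section*{Conclusion}
A correct pointwise bound on the state can slow down Tikhonov regularization under every H\"older source condition of order above $1/2$. In the settings (E) and (T) we determined the worst-case order for all such conditions, without assumptions on the contact set. The loss is a property of the method, since projecting the unconstrained solution onto $\Uad$ retains the classical rate. Under the assumptions of Proposition~\ref{relax}, a small negative Lavrentiev parameter retains it as well.

Our lower bounds concern $\lambda=0$, and all results concern attainable data. We did not decide whether the limiting exponents themselves are achieved, and we did not treat smoothing orders $a<2$.

\end{document}
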